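# Polylogarithmic Classical Shadow Tomography with Number Conservation and No Ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Number conservation forbids the single-site rotations that make few-body observables cheap to estimate. The All-Pairs protocol of Hearth, Flynn, Chandran and Laumann avoids them, but needs of order $V^{n_+}$ samples for an operator that moves $n_+$ particles among $V$ sites. This scaling was conjectured to be optimal. We show that for hard-core bosons in an arbitrary state, $(\log V)^{O(n_+)}$ samples suffice. The protocol uses polynomially many number-conserving two-body gates, no ancillas, and one final occupation measurement. Near half filling, $O(V)$ gates in polylogarithmic depth give a sample complexity independent of $V$. We also prove that the conjectured scaling is correct at constant depth, and that a polylogarithmic shadow norm over all states requires depth $V^{1/2-o(1)}$.

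---

Classical shadows allow one data set to answer many questions about a quantum state. Each copy passes through a random circuit and is measured, and the observables are chosen afterwards. With independent single-site rotations, an operator string on $w$ sites costs $O(3^w)$ samples, whatever the total number $V$ of sites [1].

These rotations are unavailable when particle number is conserved. Hearth, Flynn, Chandran and Laumann [2] replaced them by two-body gates on a random pairing of the sites. For a string $S$ with $n_+$ creation operators, $n_+$ annihilation operators and $n_z$ factors $Z$, their main bound on the shadow norm is

$$\|S\|_s^2\le (3/2)^{n_++2n_z}\,\frac{V^{n_+}}{n_+!}.\tag{1}$$

They conjectured that the volume dependence cannot be improved. For fermions this is now known to be true. In a line of work on orbital-rotation shadows [3–5], Koizumi et al. [5] proved that estimating all $k$-body correlations of $N\le V/2$ fermions from single copies takes $\Omega_k(N^k)$ samples.

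For hard-core bosons, the principal setting of Ref. [2], two costly ways around Eq. (1) follow from earlier work. Ancillas prepared in a known state can serve as a phase reference [6,7]. Alternatively, Kotowski and Oszmaniec [8] showed that any measurement can be simulated with constant visibility by randomized projective measurements. Applied to the product protocol in each number sector, their theorem gives a $V$-independent variance, but it supplies no circuit smaller than the generic exponential one.

Here we give polynomial-size circuits that act on the system alone. In the "Ladder-Tree" protocol, blocks of sites in an unknown state absorb and release charge, and a tree of such blocks relays a common phase. This reduces the volume dependence in Eq. (1) exponentially (Table I).

We first reduce the problem to two-point functions. We then describe the circuits and state the upper and lower bounds. The remaining proofs are in the Supplemental Material.

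| Protocol | Number conserving | Gates | Variance bound |
|---|---|---|---|
| Product [1] | No | $V$ | $3^w$ |
| All-Pairs [2] | Yes | $V/2$ | Eq. (1) |
| Projective simulation, via [8] | Yes | $2^{O(V)}$ | $O(3^w)$ |
| **Ladder-Tree, all states** | Yes | $\mathrm{poly}(V)$ | $2^{n_z+1}(\log V)^{O(n_+)}$ |
| **Ladder-Tree, half filling** | Yes | $O(V)$ | $2^{n_z+1}C^{n_+}$ |

*Table I. Ancilla-free protocols for few-body strings of hard-core bosons.*

***Background and Notation —*** A string is an element of $\{I,Z,a^\dagger,a\}^{\otimes V}$ with equally many $a^\dagger$ and $a$. Its weight is $w=2n_++n_z$. Strings span the number-conserving operators [2]. We write $|x|$ for the particle number of a configuration $x\in\{0,1\}^V$, and $x+e_i$ for $x$ with a particle added at $i$.

A *protocol* draws a circuit $U$ of number-conserving two-body gates, which may join any two sites. It applies $U$ to the state $\rho$ and measures all occupations, with outcome $\mathbf b$. There are no extra sites and no intermediate measurements. The distribution of $U$ depends on neither the state nor the observable.

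An estimator $\hat S$ is a function of $\mathbf b$ and the random choices. It is unbiased if $\mathbb E\hat S=\mathrm{Tr}\,\rho S$ for every $\rho$, and its squared shadow norm is

$$\|S\|_s^2=\max_\rho\ \mathbb E|\hat S|^2 .$$

Reference [2] uses the particular estimator obtained by inverting the shadow channel. Ours is different, but the norm plays the same role. Median-of-means estimates $L$ strings to error $\varepsilon$ from $O(\varepsilon^{-2}\log(2L)\max_S\|S\|_s^2)$ samples [1].

***The Ladder-Tree protocol —*** A *probe* is a random circuit $U$ together with functions $f_{ij}(\mathbf b)$, $i\ne j$, of modulus at most one. The functions may depend on the random choices, and we regard them as diagonal operators. For $x$ empty at $i$ and $j$, define

$$M_{ij}(x)=\langle x+e_i|\,U^\dagger f_{ij}U\,|x+e_j\rangle,\qquad h(N)=\mathbb E\,M_{ij}(x).\tag{2}$$

The average is over the probe, a uniform ordered pair $i\neq j$, and a uniform $x$ with $N-1$ particles on the other sites. We call $h$ the *visibility*.

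Given a probe for each system size, the protocol is as follows.

1. Draw $r\ge0$ with probability $2^{-r-1}$.
2. If $r=0$, put all sites in group $0$. Otherwise put each site independently in group $0$ with probability $1/2$, and in each of the groups $1,\dots,r$ with probability $1/2r$.
3. Independently in each nonzero group with at least two sites, apply phases $e^{\mathrm i\phi_l a_l^\dagger a_l}$ with independent uniform $\phi_l\in\{0,2\pi/3,4\pi/3\}$. Then apply a uniform permutation $\sigma$ of the sites, and then the probe.
4. Measure all occupations.

***Inverting the Channel —*** The randomization in step 3 reduces reconstruction to division by $h$.

**Lemma 1.** Suppose a group has $m$ sites and $h(N)\ne0$ for $0<N<m$. Then

$$\hat o_{ij}=e^{\mathrm i(\phi_i-\phi_j)}f_{\sigma(i)\sigma(j)}(\mathbf b)/h(|\mathbf b|),$$

taken to be zero for $|\mathbf b|\in\{0,m\}$, is unbiased for $a_i^\dagger a_j$.

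*Proof.* Write $\mathbb E\hat o_{ij}=\mathrm{Tr}\,\rho O$. The phases enter $\langle y'|O|y\rangle$ through $e^{\mathrm i\phi\cdot(y-y'+e_i-e_j)}$. The integer vector in the exponent has entries of modulus at most two. Its phase average therefore vanishes unless $y=x+e_j$ and $y'=x+e_i$ for some $x$. In that case the average over $\sigma$ and the probe is $h(|y|)/h(|y|)=1$. ∎

For a general string we filter the data, as in the completeness argument of Ref. [2]. Let $\mathcal A$ be the event that $r=n_+$, all the $Z$ sites lie in group $0$, and each other group contains one $a^\dagger$ site and one $a$ site. Its probability is $p_S=1/2$ if $n_+=0$, and otherwise

$$p_S=2^{-n_+-n_z-1}\frac{(n_+!)^2}{(2n_+)^{2n_+}}\ge 2^{-n_z-1}(8e^2)^{-n_+}.$$

Let $\hat o_g$ be the estimator for the pair in group $g$, and set

$$\hat S=\frac{1_{\mathcal A}}{p_S}\prod_{l:\,S_l=Z}(-1)^{b_l}\prod_{g=1}^{n_+}\hat o_g .$$

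Given the groups, the measurement is a tensor product, so $\hat S$ is unbiased. Moreover,

$$\mathbb E|\hat S|^2\le 2^{n_z+1}(8e^2)^{n_+}\ \mathbb E\Big[\prod_g|\hat o_g|^2\ \Big|\ \mathcal A\Big].\tag{3}$$

It remains to build probes of large visibility.

***Analysis of the Probes —*** The configurations of a block of $B$ sites split into chains, along which particles are added one at a time [9]. At half filling, a typical configuration lies about $\sqrt B$ steps from either end of its chain. The block then behaves like Åberg's coherence ladder [7], although nobody prepared it. The same chains underlie the Lipschitz bijection of Ref. [10].

We place blocks at the nodes of a binary tree and single sites at its leaves. A Fourier transform on each edge converts "add a particle to the child" into "add a particle to the parent", times a phase that is measured at the end. Every leaf operator $a_i^\dagger$ thus becomes the same operator at the root, which cancels in $a_i^\dagger a_j$. The blocks grow with height so that the errors are summable (Supp. II A).

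Away from half filling, blocks sit near the ends of their chains and this fails. We then group sites into cells with two classes of states, differing by one particle. The class sizes are chosen so that the pattern of classes is almost half filled. However, each cell also carries a label, and these labels would reveal where a particle had moved.

We replace the labels by a random linear image of themselves, an idea borrowed from succinct retrieval data structures [11]. A hop then translates the stored vector by a known amount, which a Fourier transform detects (Supp. II C, D). No clean memory is available, so the linear map is computed in place, using borrowed cells that are restored afterwards (Supp. I).

***Sample Complexity —*** Below, $C$ is an absolute constant and $V\geq2$.

**Theorem 1.** There is a protocol with at most $V^C$ gates, and an unbiased estimator for every string, such that

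$$\|S\|_s^2\le 2^{n_z+1}(\log_2 2V)^{Cn_+}.$$

**Theorem 2.** There is a protocol with at most $CV$ gates and depth at most $(\log_2 2V)^C$, with an unbiased estimator for every string, that has the following property. If $\rho$ is supported on particle numbers $|N-V/2|\le V/(\log_2V)^{17}$ and $w\le V^{1/3}$, then

$$\mathbb E|\hat S|^2\le 2^{n_z+1}C^{n_+}.$$

For fixed $w$, Theorem 1 yields all $w$-body correlations of any state from $\mathrm{polylog}(V)/\varepsilon^2$ samples.

In both protocols, evaluating $\hat S$ on a sample takes $O(V)$ arithmetic operations once the visibilities are tabulated. The table does not depend on the state. Classical sampling computes it to relative error $\eta$ in time $\mathrm{poly}(V,1/\eta)$, and the resulting bias is at most $(1+\eta)^{n_+}-1$ (Supp. III C).

Growing depth is unavoidable.

**Theorem 3.** Consider any protocol of depth $d\ge1$ with any unbiased estimators. Let $\Lambda_n$ be the largest $\|S\|_s^2$ among strings with $n_+=n$ and $n_z=0$. For fixed $n$ and $d$, $\Lambda_n=\Omega(V^n)$. For all $d$,

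$$\Lambda_1\ge\frac{\lfloor V/2\rfloor}{2^{d+2}}\qquad\text{and}\qquad \Lambda_1\ge\frac{\sqrt V}{512\,d}.$$

The first displayed bound already holds for the uniform mixture with $\lfloor V/2\rfloor$ particles.

Thus the conjecture of Ref. [2] holds at constant depth and fails for polynomial-size circuits. The depth in Theorem 2 cannot be sublogarithmic, and the depth in Theorem 1 cannot be subpolynomial. The last bound reflects the rarity of collisions in a dilute gas, which also slows operator growth [12] and design formation [13].

***Experimental considerations —*** The circuits use beam splitters, density–density phase gates and rearrangement of sites. The constants and exponents in our proofs are very large, and we have not optimized them. The improvement is asymptotic, and we claim no advantage over All-Pairs at present system sizes.

***Outlook —*** For hard-core bosons, number conservation costs at most a polylogarithmic factor in samples, even with efficient circuits and no reference system. We do not know whether polynomial-size circuits can remove this factor at every filling. In our construction it arises from guessing the filling and matching it by a ratio of class sizes. The optimal depth exponent in Theorem 1 is also open.

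---

# Supplemental Material

## I. Number-Conserving Circuits

### A. Controlled gates

The first lemma adapts Barrington's commutator construction [14], which was used for ancilla-free circuits in Ref. [15]. The use of one empty site to produce phases is due to Marvian [16]. We write $G^{\mathcal P}$ for a gate $G$ applied only when the predicate $\mathcal P$ holds.

**Lemma 2.** Let $\mathcal P$ be a formula of depth $t$, built from NOT and binary AND, in the occupations of sites outside the target.

(a) If $g\in SU(2)$ acts on the states $|10\rangle,|01\rangle$ of two sites $k,l$, then $g^{\mathcal P}$ is a product of $O(4^t)$ number-conserving two-body gates.

(b) Let $G$ be a number-conserving unitary on a set $X$ of sites, equal to the identity outside the span of $R$ nonempty configurations. Fix a spare site, outside $X$ and not read by $\mathcal P$. There is a circuit of $\mathrm{poly}(R,|X|,2^t)$ gates that conserves the occupation of the spare site and equals $G^{\mathcal P}$ when that site is empty.

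*Proof.* (a) Write $g=u\,\mathrm{diag}(e^{\mathrm i\theta},e^{-\mathrm i\theta})u^\dagger$, and let $\hat n$ denote occupation. Control by one site $c$ is achieved by $u\,e^{\mathrm i\theta\hat n_c\hat n_k}e^{-\mathrm i\theta\hat n_c\hat n_l}u^\dagger$. For negation use $g^{\neg\mathcal P}=g\,(g^{-1})^{\mathcal P}$. Every $g\in SU(2)$ is a group commutator $[g_1,g_2]$, and then $g^{\mathcal P\wedge\mathcal P'}=[g_1^{\mathcal P},g_2^{\mathcal P'}]$. Induct on $t$.

(b) Factor $G$ into $O(R^2)$ two-level $SU(2)$ rotations between configurations of equal number, and $R$ phases on single configurations. If two configurations differ by one hop, part (a) applies, with the other sites of $X$ as additional controls. A general pair is reduced to this case by conjugating with at most $|X|$ such rotations along a path of hops.

To give a configuration $\alpha$ the phase $e^{\mathrm i\theta}$, pick a site $k$ occupied in $\alpha$. Apply $\mathrm{diag}(e^{\mathrm i\theta},e^{-\mathrm i\theta})$ to $k$ and the spare site, controlled on $\mathcal P$ and on the rest of $X$ agreeing with $\alpha$. These diagonal operations are the only ones involving the spare site. ∎

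Call a predicate *simple* if its formula depth is logarithmic in the size of the system concerned. Counting and comparison have logarithmic-depth formulas. Hence any bounded nesting of comparisons of counts and of ANDs and ORs of polynomial fan-in is simple. This is the standard inclusion $\mathsf{TC}^0\subseteq\mathsf{NC}^1$.

### B. Linear maps without clean memory

Let $q$ be an odd prime and $A$ an $m\times m$ matrix over $\mathbb F_q$. Call $A$ *regular* if both $A$ and $Y=(e_1,Ae_1,\dots,A^{m-1}e_1)$ are invertible. For uniform $A$,

$$\Pr[A\text{ is not regular}]\le 2/(q-1).\tag{4}$$

Indeed, reveal the columns of either matrix in order. While the revealed columns are independent, the next random one is uniform. Each matrix is therefore singular with probability at most $\sum_{k<m}q^{k-m}\le 1/(q-1)$.

A *program* acts on registers with values in $\mathbb F_q$. Each instruction permutes the joint values of at most three registers, either unconditionally or conditioned on one entry of $A$ having a specified value.

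**Lemma 3.** There is a program of length $\mathrm{poly}(m,q)$, on data $y\in\mathbb F_q^m$ and at most $C_1m$ work registers, with the following property. If $A$ is regular and a designated work register $z_*$ is nonzero, the program replaces $y$ by $Ay$ and restores all work registers. Here $C_1$ is an absolute integer constant.

The proof uses the register technique of Refs. [17,18] and a Krylov basis, as in the in-place algorithm of Cook et al. [19]. We need a version with linear borrowed space and no clean space.

*Proof.* Call a function $g(A)\in\mathbb F_q$ *accessible* if the shear $u\leftarrow u+g(A)v$ on two registers has a polynomial-length program that uses $O(m)$ further registers and restores them. Constants and entries of $A$ are accessible. So are sums and differences of accessible functions.

*Products.* Suppose polynomially many matrices, of size at most $m+1$, have accessible entries. Then so does their product. To see this, take three new vector registers, and let $E_{kl}(X)$ add $X$ times register $l$ to register $k$. We have

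$$E_{13}(XX')=[E_{12}(X),E_{23}(X')],$$

and likewise for permuted indices. Repeated halving implements a product of $k$ factors with $O(k^2)$ calls to the factors. Two more commutators, with a constant row and a constant column, extract one entry as a shear between $u$ and $v$. Each use of this rule adds at most $3(m+1)$ registers and a polynomial factor in length. We nest it only a bounded number of times.

*Inverses.* Berkowitz [20] expresses the coefficients of the characteristic polynomial of an $m\times m$ matrix $X$ as the entries of a product of $m$ Toeplitz matrices of size at most $m+1$. Each entry of these is $0$, $1$, or minus an entry of a product of at most $m$ submatrices of $X$. So if $X$ has accessible entries, its determinant and cofactors are accessible. So are the entries of $\mathrm{adj}(X)\det(X)^{q-2}$, which is $X^{-1}$ whenever $X$ is invertible.

Consequently, for regular $A$, we have access to $Y$, $Y^{-1}$ and the companion matrix $\Gamma=Y^{-1}AY$. Let $(g_1,\dots,g_m)^T$ be the last column of $\Gamma$, so that $g_1\neq0$. The indicators $\chi_\tau=1-(g_1-\tau)^{q-1}$ of the events $g_1=\tau$ are accessible too.

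*The companion matrix.* To apply $\Gamma$ to a work vector $z$, add $g_kz_m$ to $z_{k-1}$ for $2\le k\le m$, multiply $z_m$ by $g_1$, and shift cyclically. Only the multiplication needs explanation.

For $\tau\ne0$, let $\pi_\tau$ send $(z_m,z_*)$ to $(\tau z_m,z_*)$ when $z_*\ne0$, and fix it otherwise. This permutation consists of $q-1$ copies of one permutation, so it is even. It is therefore a product of $O(q^2)$ three-cycles, each of which is a product of two $q$-cycles.

For a $q$-cycle $\pi$ and another register $u$, perform

$$\pi^{-u},\qquad u\leftarrow u+\chi_\tau,\qquad \pi^{u},\qquad u\leftarrow u-\chi_\tau .$$

The net effect is $\pi^{\chi_\tau}$. The translation by $\chi_\tau$ is a commutator of the shear $u\leftarrow u+\chi_\tau v$ with $v\leftarrow v+1$. Applying $\pi_\tau^{\chi_\tau}$ in this way for every $\tau\neq 0$ multiplies $z_m$ by $g_1$.

*Conclusion.* On $(y,z)$, three shears give

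$$J=\begin{pmatrix}I&Y\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-Y^{-1}&I\end{pmatrix}\begin{pmatrix}I&Y\\0&I\end{pmatrix}=\begin{pmatrix}0&Y\\-Y^{-1}&0\end{pmatrix},$$

and $J(I\oplus\Gamma)J^{-1}=A\oplus I$. ∎

## II. Constructing the Probes

Put $\delta_K=(\log_2K+200)^{-16}$. We use two published facts.

**Sampling [21].** Take a uniform configuration of fixed particle number on $n$ sites. The law of any $k$ of the sites is within $\ell_1$ distance $4k/n$ of the independent law with the same density.

**Primes [22].** For all sufficiently large $y$, there is a prime in $[y,y+y^{2/3}]$.

### A. The tree probe

*Chains.* In a block of $B$ sites, read $0$ as an opening bracket and $1$ as a closing bracket. The unmatched symbols read $1\cdots10\cdots0$. Let $T$ change the leftmost unmatched $0$ to $1$, and annihilate the state if there is none. This preserves the matching and partitions the configurations into chains symmetric about $B/2$ [9]. There are $\binom B{\lfloor B/2\rfloor}\le2^B/\sqrt B$ chains.

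A configuration is *$W$-deep* if it can move $W$ steps in both directions along its chain. Counting within each chain shows that a uniform configuration $x$ satisfies

$$\Pr[x\text{ is not }W\text{-deep}]\le\frac{2W}{\sqrt B},\qquad \Pr\big[|x|\equiv-1 \bmod W\big]\le\frac1W+\frac1{\sqrt B}.\tag{5}$$

*The tree.* Set $W_0=2$ and $B_0=1$. For $\ell\ge1$ set $W_\ell=(\ell+200)^4$ and $B_\ell=W_\ell^4$. Let $C_0=\sum_{\ell\ge0}2^{-\ell}B_\ell$.

Given $K\ge2C_0$ sites, take a complete binary tree of height $L=\lfloor\log_2(K/C_0)\rfloor$. Give each node of height $\ell$ its own block of $B_\ell$ sites. This uses at most $C_02^L\le K$ sites. The leaves are single sites, on which $T=a^\dagger$.

*Edge gates.* Let $u$ be a node of height $\ell$ with parent $v$. Put $W=W_\ell$ and $\omega=e^{2\pi\mathrm i/W}$, and let $N_u$ be the particle number of block $u$. A *segment* is a sequence of nonzero configurations of the two blocks,

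$$|t\rangle=(T_uT_v^\dagger)^t|x\rangle,\qquad 0\le t<W,$$

where $N_u\equiv0\bmod W$ in $x$. Distinct segments are disjoint. Define $F_u$ to be the identity off the segments, and on each segment

$$F_u|t\rangle=\zeta\, W^{-1/2}\sum_{k=0}^{W-1}\omega^{tk}|k\rangle .$$

The fixed phase $\zeta$ makes the determinant one. Put $\Omega_u=\omega^{N_u}$.

The circuit $U$ applies all the $F_u$ in order of increasing height. For a leaf $i$, let $\Phi_i$ be the product of the $\Omega_u$ along the path from $i$ to the root, excluding the root. Set $f_{ij}=\Phi_i\Phi_j^\dagger$ if $i$ and $j$ are leaves, and $f_{ij}=0$ otherwise.

**Lemma 4.** This probe has $O(K)$ gates and depth $\mathrm{polylog}(K)$. Let $i\neq j$ be uniform, and let the other sites of $x$ be occupied independently with probability $p$, where $|2p-1|\le\delta_K$. Then

$$\mathrm{Re}\,\mathbb E M_{ij}(x)\ge c_0:=1/(16C_0^2).$$

*Proof.* We start with two exact identities on configurations $x$. If $v$ is $W$-deep, then

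$$F_uT_v|x\rangle=T_vF_u|x\rangle.\tag{6}$$

Indeed, either $x$ and $T_vx$ both lie off the segments, or $T_v$ maps the segment of $x$ onto another segment and preserves positions.

Suppose in addition that $u$ is an empty leaf, or that $u$ is $W$-deep with $N_u\not\equiv-1\bmod W$. Then $x$ is an element $|t\rangle$ of a segment, with $t\le W-2$. Since $T_u|t\rangle=T_v|t+1\rangle$ and $F_u|t+1\rangle=\Omega_uF_u|t\rangle$,

$$F_uT_u|x\rangle=\Omega_uT_vF_u|x\rangle.\tag{7}$$

Let $\rho_p$ be the diagonal product state of density $p$ on all $K$ sites. On a block, its probabilities are at most $(1+\delta_K)^{B_L}\le e$ times the uniform ones. Set aside the requirement that a leaf be empty. By Eq. (5), the other hypotheses of Eqs. (6) and (7) fail at height $\ell$ with probability at most

$$6e(\ell+200)^{-4}<17(\ell+200)^{-4}.\tag{8}$$

Define $\|X\|_p^2=\mathrm{Tr}(X\rho_pX^\dagger)$. This norm is unchanged by number-conserving unitaries on either side, because they commute with $\rho_p$. It does not increase under right multiplication by a diagonal projector.

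Fix a leaf $i$, and let $\Pi_i$ project onto its empty state. Write $U=G_n\cdots G_1$ as a product of edge gates. Put $X_0=a_i^\dagger$. If $G_t=F_u$ lies on the path of $i$, obtain $X_t$ from $X_{t-1}$ by replacing $T_u$ with $\Omega_uT_v$. Otherwise put $X_t=X_{t-1}$. Then $X_n=\Phi_iT_{\rm root}$, and

$$UX_0-X_nU=\sum_t G_n\cdots G_{t+1}\,(G_tX_{t-1}-X_tG_t)\,G_{t-1}\cdots G_1 .$$

No gate after $F_u$ touches $u$. So at each height only two terms can be nonzero: the path edge, governed by Eq. (7), and its sibling edge, governed by Eq. (6). Each bracket has operator norm at most two, and annihilates the configurations that satisfy the relevant hypotheses.

Multiply on the right by $\Pi_i$. In the term for the edge at $i$, this projector commutes through the earlier gates and makes the leaf empty. In the other terms we drop it. Equation (8) gives

$$\|(Ua_i^\dagger-\Phi_iT_{\rm root}U)\Pi_i\|_p\le4\sqrt{17}\sum_{\ell\ge0}(\ell+200)^{-2}\le\frac{4\sqrt{17}}{199}<\frac1{12}.\tag{9}$$

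For two leaves, $M_{ij}(x)=\langle\psi_i|\psi_j\rangle$, where $\psi_i=\Phi_i^\dagger Ua_i^\dagger|x\rangle$ is a unit vector. Equation (9) compares both $\psi_i$ and $\psi_j$ with $T_{\rm root}U|x\rangle$. Conditioning on $x_i=x_j=0$ multiplies a mean square by at most $(1-p)^{-2}$. Therefore

$$\mathbb E|1-M_{ij}(x)|\le\mathbb E\|\psi_i-\psi_j\|\le\frac{2}{12(1-p)}\le\frac12 .$$

A uniform pair consists of two leaves with probability at least $1/(8C_0^2)$. This proves the inequality.

To implement $F_u$, factor its Fourier matrix into $O(W^2)$ rotations in $SU(2)$ between neighbouring positions $t,t+1$. Each rotation is a product, over sites $k\in u$ and $l\in v$, of controlled two-site rotations. The control asserts that the configuration with $(x_k,x_l)=(0,1)$ is element $t$ of a segment, and that its successor is obtained by the hop $l\to k$.

Whether a bracket is unmatched is decided by comparing prefix counts, so this predicate is simple. By Lemma 2(a), $F_u$ costs $\mathrm{poly}(\ell+1)$ gates, all within its two blocks. Summing over the $2^{L-\ell}$ edges at each height gives $O(K)$ gates. The edges at one height run in two parallel rounds, so the depth is $\mathrm{poly}(L)$. ∎

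### B. The few-particle probe

For $1\le N\le V/2$, let $s=\max(2,\lfloor V/2N\rfloor)$. With $O(s^2)$ two-body gates on the first $s$ sites, apply the Fourier transform on their one-particle sector. Set $f_{ij}=e^{2\pi\mathrm ik(i-j)/s}$ if $i,j\le s$ and these sites hold exactly one particle, found at $k$. Otherwise set $f_{ij}=0$.

Then $M_{ij}(x)=1$ if $i,j\le s$ and $x$ is empty on the first $s$ sites, and it vanishes otherwise. Given $i,j\le s$, a union bound shows that $x$ is empty there with probability at least $1/2$. Since $s\ge V/4N$,

$$h(N)\ge\frac{s(s-1)}{2V(V-1)}\ge\frac1{64N^2}.\tag{10}$$

Taking $s=2$ instead gives $h(N)=2/(V(V-1))$ for every $0<N<V$.

### C. The cell probe

Assume $V$ is large. Put $\delta=\delta_V$, and fix a prime $Q\in[\delta^{-3},2\delta^{-3}]$. For every $y\ge Q$, the interval $[y,(1+\delta)y]$ contains a prime. The probe has a parameter $\lambda\in[1/V,1]$, which is a guess for $N/(V-N)$.

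*Cells.* A cell has $s$ sites. Class $0$ is a set of $q_0$ configurations with $n$ particles, and class $1$ is a set of $q_1$ configurations with $n+1$ particles. In both cases below, $q_1\ge Q$ is a prime with

$$1\le\lambda q_1/q_0\le1+\delta.\tag{11}$$

- If $\lambda\le1/Q$, take $q_0=1$, $n=0$ and $s=q_1$. Class $0$ is the empty cell, and class $1$ consists of all one-particle configurations. Every site is called an *entry site*.
- If $\lambda>1/Q$, take $q_0=Q$ and $g=\lceil2/\lambda\rceil$. Let $n$ be least with $g^n\ge Q$, and put $s=1+(n+1)g$. Only the first site is an entry site. The other sites support at least $g^n\ge q_0$ configurations with $n$ particles, and at least $g^{n+1}\ge q_1$ with $n+1$. Choose $q_0$ of the former as class $0$. Class $1$ consists of $q_1-1$ of the latter, together with one class-$0$ configuration with its entry site filled.

In the second case, $2\le g\le 2Q$, $\lambda g\le3$ and $g^n\le2Q^2$. So in both cases

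$$n=O(\log Q),\qquad \lambda s=O(\log Q),\qquad(\lambda/2)^n\ge1/(2Q^2).\tag{12}$$

For each entry site $i$, there is exactly one class-$0$ configuration $\alpha_i$ such that $\beta_i=\alpha_i+e_i$ lies in class $1$.

A cell is *live* if its configuration belongs to either class. We identify class $c$ with $\mathbb F_{q_c}$ and call the corresponding element the cell's *label*. When $q_0=1$, everything concerning class-$0$ labels is omitted.

*Layout.* Use $D=\lfloor\kappa V/s\rfloor$ data cells, $12C_1D$ work cells and one spare site. Here $\kappa$ is a small constant fixed below. All of these are sites of the unknown system, and the remaining sites are idle.

Suppose $K$ data cells are live, and rank them from left to right. Their classes form a *pattern* $\xi\in\{0,1\}^K$. The labels of the $m_c$ data cells of class $c$, read from left to right, form a vector $y^c\in\mathbb F_{q_c}^{m_c}$. The labels of the live work cells are the work registers.

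The circuit will conserve the occupation of the spare site. When that site is empty, it will also conserve the set of live cells, the contents of the other cells, the classes of the work cells, and $m_0,m_1$. With these fixed, the Hilbert space is the tensor product of the pattern space and the registers.

*Circuit.* Draw independent uniform matrices $H^c\in\mathbb F_{q_c}^{D\times D}$. Let $H^c_\mu$ denote the first $m_c$ entries of column $\mu$. Let $A^c(\xi)$ be the square matrix whose columns are the $H^c_\mu$ with $\xi_\mu=c$, in order. When the spare site is empty, the circuit acts as follows.

1. For each class $c$, run the program of Lemma 3 on $y^c$ with the matrix $A^c(\xi)$. Skip this if $m_c=0$ or there are too few work registers of that class.
2. Fourier transform each data register.
3. If $K\ge2C_0$, apply the tree circuit to the pattern, leaving the registers unchanged.

*Readout.* Set $f_{ij}=0$ unless the spare site is empty, $K\ge 2C_0$, and $i,j$ are entry sites of distinct live data cells. In that case let $\mu,\nu$ be the ranks of these cells, and put

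$$\Delta^1=\beta_iH^1_\mu-\beta_jH^1_\nu,\qquad \Delta^0=\alpha_jH^0_\nu-\alpha_iH^0_\mu .$$

With $k^c$ the measured data registers, define

$$f_{ij}=f^{\rm tree}_{\mu\nu}\ \prod_c\exp\!\big(2\pi\mathrm i\,k^c\!\cdot\Delta^c/q_c\big).\tag{13}$$

### D. Visibility of the cell probe

**Lemma 5.** There are constants $\kappa$ and $C_2$ such that the following holds for large $V$. If $Q^{C_2}\le N\le V/2$ and $\lambda_N\le\lambda<(1+\delta)\lambda_N$, where $\lambda_N=N/(V-N)$, then $\mathrm{Re}\,h(N)\ge Q^{-O(1)}$.

*Proof.* Let $\mathcal E$ be the event that $i,j$ are entry sites of distinct data cells, $x$ equals $\alpha_i$ and $\alpha_j$ on those cells, and the spare site is empty.

The amplitude $M_{ij}(x)$ vanishes off $\mathcal E$. Indeed, by the conservation laws, a nonzero amplitude requires the spare site to be empty and both cells to be live in both $x+e_i$ and $x+e_j$. The uniqueness of $\alpha_i$ and $\alpha_j$ then forces $\mathcal E$.

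*Probability of $\mathcal E$.* By Eq. (12) and $\lambda V\ge N$, we have $s/V=O(\log Q/N)$ and $D=\Omega(\kappa N/\log Q)$. Either every site of a cell is an entry site, or $s\le Q^{O(1)}$. So the condition on $i,j$ holds with probability at least $Q^{-O(1)}$.

The remaining conditions prescribe $2s-1$ sites, of which $2n$ are occupied. Reveal these sites one at a time. Throughout this process, and at its end, the ratio of unrevealed particles to unrevealed holes is $\lambda_N(1+O(\log Q/N))$. For $C_2\ge1$ this is within a factor $1+\delta$ of $\lambda_N$, and so lies in $[\lambda/2,2\lambda]$. The prescribed values therefore occur with probability at least

$$(\lambda/2)^{2n}(1+2\lambda)^{-2s}\ge Q^{-O(1)}.\tag{14}$$

Their probability is the same for every eligible pair $i,j$. Hence $\Pr\mathcal E\ge Q^{-O(1)}$, and given $\mathcal E$ the two cells form a uniform ordered pair of data cells.

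*Passing to independent sites.* Condition on $\mathcal E$. The unrevealed sites are uniform with a fixed particle number. Let $\lambda'$ be their particle-to-hole ratio. The amplitude does not depend on the idle sites. By the sampling fact, we may make the unrevealed sites independent, changing $\mathbb E[M_{ij}(x)\mid\mathcal E]$ by $O(\kappa)$ with an absolute implied constant.

Each other cell is now live independently with some probability $\theta$. As in Eq. (14), $\theta\ge Q^{-O(1)}$, with an exponent independent of $C_2$. Choose $C_2$ so large that $\theta D\to\infty$, uniformly in $N$. By Chebyshev's inequality, with probability $1-o(1)$ we have $2C_0\le K\le2\theta D$, and there are at least $2C_1\theta D\ge C_1K$ work cells of each class. Here we used that both classes are almost equally likely, as we now check.

Labels are uniform within each class. A live cell has class $1$ with probability $p$, where by Eq. (11)

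$$\frac p{1-p}=\frac{\lambda'q_1}{q_0}\in\big[(1+\delta)^{-2},(1+\delta)^2\big].$$

Thus $|2p-1|\le\delta\le\delta_K$. Given $K$, the ranks $(\mu,\nu)$ form a uniform pair, and the other pattern bits are independent with density $p$. These are the hypotheses of Lemma 4.

*The labels.* Let $\xi$ be the pattern of $x$. The patterns of $x+e_i$ and $x+e_j$ are $\xi+e_\mu$ and $\xi+e_\nu$. Each of the at most four associated matrices is uniform. By Eq. (4), with probability $1-O(1/Q)$ all are regular and the designated work registers are nonzero.

In that case step 1 succeeds on both configurations. Every cell other than those of $i$ and $j$ contributes the same column times the same label to both results. So the data registers obtained from $x+e_i$ exceed those obtained from $x+e_j$ by exactly $\Delta^c$, and the work registers agree.

Conjugated by step 2, the exponentials in Eq. (13) translate the data registers by $\Delta^c$. The register factor of the amplitude is therefore one, and $M_{ij}(x)=M^{\rm tree}_{\mu\nu}(\xi)$.

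All amplitudes have modulus at most one, so Lemma 4 gives

$$\mathrm{Re}\,\mathbb E[M_{ij}(x)\mid\mathcal E]\ge c_0-O(\kappa)-o(1)\ge c_0/2$$

for small $\kappa$ and large $V$. Multiplying by $\Pr\mathcal E$ completes the proof. ∎

### E. Implementation Details

We check that the cell probe has $\mathrm{poly}(V)$ gates. Each class has $\mathrm{poly}(V)$ configurations, so class membership is a simple predicate. So are the statements that a cell has a given rank, that it holds a given register, that $K$ or $m_c$ has a given value, and that there are enough work registers. The same is true of the statement that an entry of $A^c(\xi)$ has a given value.

Each instruction in step 1, and each Fourier transform in step 2, acts on at most three cells and preserves their classes. It therefore conserves particle number. For every choice of physical cells, apply it controlled on those cells holding the intended registers, and on the instruction's own condition. The classes of the target cells are fixed on the support of the gate, so the control need only read the other cells. At most one choice acts, and Lemma 2(b) applies.

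For step 3, insert swaps so that all gates join consecutive pattern bits. Normalize each gate to fix $|00\rangle$, which changes only an overall phase. For all labels $\alpha$ of class $0$ and $\beta$ of class $1$, let the physical gate act on the two-cell states $|\beta,\alpha\rangle,|\alpha,\beta\rangle$ as the pattern gate acts on $|10\rangle,|01\rangle$. On two class-$1$ cells, apply the phase of $|11\rangle$.

This operation conserves particle number and both ordered lists of labels. Apply it to every pair of data cells, controlled on their having the required consecutive ranks, again by Lemma 2(b).

Finally, include these circuits for every possible value of $K$ and $m_c$, controlled on that value. The total size is polynomial, and the conservation laws stated in II C hold by construction.

## III. Shadow Norm Evaluation for the Ladder-Tree Protocol

### A. Proof of Theorem 1

For large $V$, assign a probe to each $1\le N\le V/2$. If $N<Q^{C_2}$, use the few-particle probe. Otherwise use the cell probe with the value $\lambda=(1+\delta)^{-t}$, for an integer $t\geq 0$, that satisfies Lemma 5. Only $O(\delta^{-1}\log V)$ values of $t$ occur. For bounded $V$, use the few-particle probe throughout.

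For $N>V/2$, conjugate the probe for $V-N$ by the particle–hole transformation, and exchange $i$ and $j$. The conjugated gates are again number-conserving two-body gates, and the visibility is unchanged.

This list contains $(\log_2 2V)^{O(1)}$ probes. Draw one uniformly, and set $f_{ij}=0$ unless it is the one assigned to the observed number $|\mathbf b|$. By Eq. (10) and Lemma 5, the combined probe satisfies

$$|h(N)|\ge(\log_2 2V)^{-O(1)}\qquad\text{for all }0<N<V.$$

Use this construction in each group, with $V$ replaced by the group size. Then $|\hat o_g|\le(\log_2 2V)^{O(1)}$ for every outcome, and Eq. (3) proves the theorem. ∎

### B. Proof of Theorem 2

Call a group with $m$ sites and $N'$ particles *balanced* if $\lfloor\kappa m\rfloor\ge2C_0$ and $p=(N'-1)/(m-2)$ satisfies $|2p-1|\le\delta_V$. Choose with equal probability between the tree probe on $\lfloor\kappa m\rfloor$ sites and the probe of II B with $s=2$. Keep the first readout only for balanced groups, and the second only for the others. Groups too small for a tree use the second probe alone.

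By Lemma 4 and the sampling fact, for a small constant $\kappa$ the visibility of a balanced group is at least a positive constant in modulus. For the other groups it is at least $V^{-2}$. Lemma 1 therefore applies to all states. The gate and depth bounds follow from Lemma 4, since a permutation takes two layers of swaps.

For bounded $V$, the variance bound follows by enlarging $C$. The case $n_+=0$ is immediate. So let $V$ be large and $r=n_+\geq1$, and condition on $\mathcal A$.

The circuit conserves the particle number of each group. These numbers are thus distributed as if a configuration had been drawn from the diagonal of $\rho$. Fix such a configuration. The sites outside the support of $S$ are assigned independently. In each nonzero group, the numbers of particles and of holes among those sites are binomial, with mean

$$\frac V{4r}\big(1+O(\log^{-17}V)\big).$$

By Chernoff's bound, each has relative deviation at most $\log^{-17}V$, except with probability $\exp[-\Omega(V/(r\log^{34}V))]$. Since $r\le V^{1/3}$ and $\log^{-17}V=o(\delta_V)$, all nonzero groups are balanced except with probability $e^{-\sqrt V}$. Hence, for a constant $C'$,

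$$\mathbb E\Big[\prod_g|\hat o_g|^2\ \Big|\ \mathcal A\Big]\le (C')^{r}+e^{-\sqrt V}V^{4r}\le (C')^r+1 .$$

Equation (3) completes the proof. ∎

### C. Classical complexity

Classes, labels, ranks and block occupations are read from $\mathbf b$ in linear time, using a precomputed trie of the live configurations. Equation (13) uses only two columns of each $H^c$. Summed over the groups, evaluating $\hat S$ takes $O(V)$ operations.

A single amplitude $M_{ij}(x)$ is computable in polynomial time. In the tree circuit each block stays on one chain, which has at most $B_\ell+1$ states. The tree amplitude is thus a tree tensor network with polynomial bond dimension. In the cell probe, this is multiplied by a register factor equal to zero or one, which is found by running the classical programs of step 1.

Sampling Eq. (2) therefore gives, with high probability and in time $\mathrm{poly}(V,1/\eta)$, values $\tilde h$ with $|h/\tilde h-1|\le\eta$ for all group sizes and particle numbers. By the proof of Lemma 1, using $\tilde h$ multiplies each matrix element of $S$ by a factor within $(1+\eta)^{n_+}-1$ of one. Since $S$ has at most one nonzero entry in each row and column, this also bounds the bias.

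## IV. Lower Bounds

We prove Theorem 3. Put $|\psi\rangle=U^\dagger|\mathbf b\rangle$. Unbiasedness means that $S=\mathbb E_U\sum_{\mathbf b}\hat S\,|\psi\rangle\langle\psi|$.

Let $\rho$ be a function of the total particle number. Then $\mathbf b$ is distributed according to $\rho$, independently of $U$. Multiplying the identity by $\rho S^\dagger$, taking the trace and applying Cauchy–Schwarz gives

$$(\mathrm{Tr}\,\rho S^\dagger S)^2\le\mathbb E|\hat S|^2\ \mathbb E|\langle\psi|S|\psi\rangle|^2.\tag{15}$$

*Constant depth.* The operator $Ua_jU^\dagger$ is supported in a causal cone of at most $2^d$ sites, and each site lies in at most $2^d$ cones. Let $S$ have $n_+=n$ and $n_z=0$. If the cone of one of its sites meets none of the others, then $\langle\psi|S|\psi\rangle$ factorizes and vanishes by number conservation.

For the remaining strings, the overlap graph of the $2n$ cones has at most $n$ components. Each cone meets at most $4^d$ cones, so for each $U$ there are $O_{n,d}(V^n)$ such strings. Take $\rho$ maximally mixed, so that the left side of Eq. (15) is $16^{-n}$. Summing over all $\Theta_n(V^{2n})$ strings gives $\Lambda_n=\Omega(V^n)$.

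*The one-body density matrix.* Now let $\rho$ be uniform on the sector with $1\le N\le V/2$ particles, and put $\gamma_{ij}=\langle\psi|a_i^\dagger a_j|\psi\rangle$. For $S=a_i^\dagger a_j$, we have $\mathrm{Tr}\,\rho S^\dagger S=N(V-N)/(V(V-1))$. Summing Eq. (15) over $i\ne j$ gives

$$\Lambda_1\ge\frac{N^2}{4\,\mathbb E\,\mathrm{Tr}\gamma^2}.\tag{16}$$

The matrix $\gamma$ is the Gram matrix of the vectors $v_j=Ua_jU^\dagger|\mathbf b\rangle$, which have norm at most one. Each $v_j$ is supported on configurations that differ from $\mathbf b$, and do so only inside the cone of $j$. So each configuration occurs in at most $2^d$ of these vectors. Cauchy–Schwarz gives $\|\sum_jc_jv_j\|^2\le2^d\sum_j|c_j|^2$. Hence $\|\gamma\|\le2^d$ and $\mathrm{Tr}\gamma^2\le2^dN$. Taking $N=\lfloor V/2\rfloor$ in Eq. (16) proves the first displayed bound.

*The dilute bound.* Let $\Psi(\varphi)$ be the matrix whose rows are the vectors $a_j|\varphi\rangle$. In Schatten norms, $\|\Psi(\psi)\|_2^2=N$ and $\|\Psi(\psi)\|_4^4=\mathrm{Tr}\gamma^2$.

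Consider one layer $G$ of $U^\dagger$. Normalize its gates to fix the vacuum, and let $u$ be its one-particle unitary. The operator $a_jG-\sum_lu_{jl}Ga_l$ vanishes unless both sites of the gate containing $j$ are occupied, and it has norm at most two. If $\hat D$ counts the doubly occupied gates of the layer, then

$$\|\Psi(G\varphi)-u\Psi(\varphi)G^T\|_2^2\le8\langle\varphi|\hat D|\varphi\rangle .$$

Averaged over $\mathbf b$, the state before each layer is $\rho$, and $\mathrm{Tr}\,\rho\hat D\le N^2/2V$. Adding the errors of the $d$ layers gives $\Psi(\psi)=\Psi_0+\Delta$ with

$$\mathbb E\|\Delta\|_2^2\le4d^2N^2/V.$$

Here $\Psi_0$ has the same nonzero singular values as $\Psi(\mathbf b)$, namely $N$ ones. In particular $\|\Delta\|_2\le2\sqrt N$. Therefore

$$\mathbb E\,\mathrm{Tr}\gamma^2\le8\big(N+\mathbb E\|\Delta\|_2^4\big)\le8N\big(1+16d^2N^2/V\big).$$

If $\sqrt V\ge4d$, take $N=\lfloor\sqrt V/4d\rfloor$. Equation (16) gives $\Lambda_1\ge N/64\ge\sqrt V/(512d)$. Otherwise take $N=1$. Then $\mathrm{Tr}\gamma^2=1$, so $\Lambda_1\ge1/4\ge\sqrt V/(512d)$. ∎
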